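# Resource-Aware Bounds for EDA without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gelly, Teytaud and Gagné bounded the volume of the successive search domains of an Estimation of Distribution Algorithm (EDA) that learns them in a family of finite VC-dimension. Their proof rests on the Vapnik–Chervonenkis uniform deviation inequality. We give a proof that does without it: the learned domain is compared with two fixed level sets, and its errors are bounded by one double count. Only Sauer's lemma and the Chernoff–Hoeffding bounds are quoted. Under the three original assumptions we obtain the original volume bound, with constant $K=8$. We obtain the second original conclusion, that the optima are never discarded, under an additional lower bound on the number of selected points. This condition is automatic when the selection rate is at least half the error term of the volume bound. A counterexample shows that, without a condition of this kind, the second conclusion is false.

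## I. INTRODUCTION

When a fitness $f$ is an expensive black box, it is useful to know in advance what a given number of evaluations will achieve. Gelly, Teytaud and Gagné [1] studied this question for the following minimization algorithm, called EDAL.

1) Inputs: a population size $p$, a selection rate $\eta=q/p$ with $1\le q<p$, and a family $F$ of subsets of the domain $D$. The family contains $\emptyset$ and $D$ and has finite VC-dimension $V$.
2) Set $D_0=D$.
3) For $n=0,1,2,\dots$:
   - Draw $p$ independent uniform points in $D_n$ and rank them by fitness.
   - Call $A\in F$ *admissible* if $A\subset D_n$ and the points lying in $A$ are exactly the $j$ best, for some $j\in\{0,\dots,p\}$.
   - Let $D_{n+1}$ be any admissible set whose $j$ is closest to $q$.

*On the constraint.* In [1] admissibility is written with $j=q$. However, the empty set is allowed there, the proportion closest to $\eta$ is selected, and the proof uses a competitor containing a random number of points. We therefore leave $j$ free. A set chosen with $j=q$ is also a valid choice above, so our results cover the stricter algorithm for as long as it is defined.

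The theorem of [1] states that, with high probability, the volume of $D_n$ shrinks by a factor $\eta+\zeta$ at each iteration, for an explicit $\zeta$, and that $D_n$ keeps the optima. Its proof is an induction driven by the VC inequality [2], which compares the frequency and the probability of every set of $F$ simultaneously. We know of no other proof. Related learning-based optimizers, with different updates and assumptions, are analyzed in [3] and [4], again by quoting VC generalization bounds.

The goal of this paper is to remove that inequality. We keep the induction of [1] and replace its engine with two observations.

1) An admissible set contains an initial segment of the ranking. On the population it therefore lies between two level sets fixed in advance, with high probability. This needs tail bounds for two fixed sums only.
2) The region where it escapes from these two level sets then contains no point of the population. A double count shows that this region is small.

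The textbook proof of the VC inequality [5, Ch. 12] uses a symmetrization by a second sample, a symmetrization by random signs, Sauer's lemma and Hoeffding's inequality. Only the two elementary ingredients, Sauer's lemma and tail bounds for a single sum, remain here.

The double count proves a form of the classical $\epsilon$-net theorem [6], [7], and we claim no novelty for that lemma. Additional samples of adjustable size appear in [8], [9], [10]. Computing moments of an error probability by exchangeability is familiar from the scenario approach [11]. A related count of subsamples against Sauer's bound is used in [12]. Our contribution is the reduction of the EDAL theorem to this count, together with a necessary correction of its statement.

Section II fixes the notation, Section III contains the theorem and its proof, Section IV gives the counterexample, and Section V concludes.

## II. DEFINITIONS AND NOTATIONS

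The domain is $D=[0,1]^d$ and $\mu$ is Lebesgue measure. The fitness, the sets of $F$ and the selection rule are measurable. The rule may depend on the past and on independent random bits, on which we condition. If $\mu(D_n)=0$, we set $D_{n+1}=D_n$. As in [1], two independent uniform points have equal fitness with probability $0$.

For $\mu(A)>0$, $\epsilon\in[0,1]$ and $x$ uniform in $A$, put
$$Q_\epsilon(A)=\{y\in A:\ \Pr(f(x)<f(y))\le\epsilon\},\qquad Q_\epsilon=Q_\epsilon(D).$$
These sets increase with $\epsilon$, and $Q_0$ contains $\operatorname{argmin} f$. If $Q_\epsilon(A)$ contains a point, it contains every better point of $A$. Since $f(x)$ has a continuous distribution function,
$$\mu(Q_\epsilon(A))=\epsilon\,\mu(A).\tag{1}$$

We quote two results.

*Sauer's lemma* [13]. For any points $x_1,\dots,x_m$, the number of distinct traces $\{i:x_i\in A\}$, with $A\in F$, is at most $\sum_{i\le V}\binom mi\le(m+1)^V$.

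*Chernoff–Hoeffding bounds* [14], [15, Thm. 2.3]. If $X$ is a sum of $p$ independent $[0,1]$-valued variables, $\mathbb EX=m$ and $t>0$, then
$$\Pr(X\ge m+t)\le e^{-t^2/(2(m+t))},\qquad \Pr(X\le m-t)\le e^{-2t^2/p}.\tag{2}$$

## III. THEORETICAL RESULTS

Fix a number of iterations $N\ge1$ and a risk $\delta\in(0,1)$. Put
$$\beta=1-(1-\delta)^{1/N},\qquad L=V\ln p-\ln\beta,\qquad \zeta=8\sqrt{L/p}.$$
Here $\beta$ is the risk allotted to one iteration, and $\zeta$ is the error term of [1] with $K=8$. Since $V\ge1$ and $p\ge2$, we have $L\ge\ln2$.

**Theorem:** Assume the three hypotheses of [1], for some $\epsilon'\in(0,1)$:

- **H1.** $Q_\epsilon\in F$ for all $\epsilon\in(0,1)$.
- **H2.** If $A\in F$ and $\mu(A\cap Q_\epsilon)\ge(1-\epsilon')\mu(Q_\epsilon)$ for some $\epsilon\in(0,1)$, then $Q_\eta(A)=Q_{\epsilon''}$ for some $\epsilon''\in(0,1)$.
- **H3.** $\zeta\le\epsilon'$.

Then, with probability at least $1-\delta$, the following hold for all $n\le N$.

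(i) $\mu(D_n)\le\alpha^{np}$, where $\alpha=(\eta+\zeta)^{1/p}$.

(ii) $Q_0\subset D_n$, provided that
$$q\,\epsilon'\ge32L.\tag{H4}$$

If $\eta\ge\zeta/2$, then H3 gives $q\epsilon'\ge p\zeta^2/2=32L$, so the statement of [1] holds with no added condition. For smaller $\eta$, part (i) still holds unchanged. Part (ii) is asserted in [1] without H4, and Section IV shows that this assertion is false.

We begin with the double count.

**Lemma:** Let $P$ be a probability on $D$, and let $R^-,R^+$ be fixed measurable sets. Let $A\in F$ be chosen by any measurable rule from $p$ independent points of law $P$, and put
$$W=(R^-\setminus A)\cup(A\setminus R^+).$$
For $\theta>0$, let $\pi$ be the probability that $W$ contains none of the $p$ points and $P(W)>\theta$. Then, for every integer $k\ge1$,
$$\pi\le(p+k+1)^V\left(\frac{k}{p\theta}\right)^k.$$

**Proof:** Draw $p+k$ independent points $x_1,\dots,x_{p+k}$ of law $P$. For each set $J$ of $k$ indices, apply the rule to the other $p$ points, obtaining $A_J$ and $W_J$. Let $E_J$ be the event
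$$\{i:x_i\in W_J\}=J.$$
The points indexed by $J$ are independent of $W_J$, so $\Pr(E_J)\ge\pi\theta^k$.

As $R^-$ and $R^+$ are fixed, the trace of $W_J$ is a function of the trace of $A_J$, and this function does not depend on $J$. By Sauer's lemma, at most $(p+k+1)^V$ of the events $E_J$ can therefore occur together. Summing over $J$ gives
$$\binom{p+k}{k}\pi\theta^k\le(p+k+1)^V.$$
Finally, $\binom{p+k}{k}\ge(p/k)^k$. ∎

**Proof of the theorem:** Put $\gamma=\zeta/4$ and $\theta=\zeta^2/4$. Then $p\gamma^2=4L$, $p\theta=16L$ and $\theta\le\gamma$. Let $r=\eta-\gamma\sqrt\eta$ if H4 holds, and $r=0$ otherwise. We have
$$r\ge\eta-2\gamma,\qquad\text{and, under H4,}\quad\theta\le\epsilon' r.\tag{3}$$
Indeed, H4 says that $\theta\le\epsilon'\eta/2$. If it holds, then $4\gamma^2=\theta\le\eta$, so $r\ge\eta/2$; also $r\ge\eta-\gamma$. If it fails, then $\eta<2\theta/\epsilon'\le2\gamma$ by H3.

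We show by induction on $n$ that, with probability at least $(1-\beta)^n$, the following hold at all times up to $n$:
$$\mu(D_n)\le(\eta+\zeta)^n,\tag{4}$$
$$\text{under H4,}\quad\mu(D_n)>0\ \text{ and }\ Q_{\eta\mu(D_n)}\subset D_n.\tag{5}$$
This suffices, because $(1-\beta)^N=1-\delta$ and (5) gives $Q_0\subset D_n$.

Both properties hold for $n=0$. Condition on a past in which they hold up to $n$. If $\mu(D_n)=0$, then H4 fails and there is nothing to prove. Otherwise, let $P$ be the uniform law on $D_n$, and define
$$R^-=\begin{cases}Q_{r\mu(D_n)}&\text{under H4,}\\ \emptyset&\text{otherwise,}\end{cases}\qquad R^+=Q_{\min(1,\,\eta+3\gamma)}(D_n).$$
By H1, (5) and (1), we have $R^-\in F$, $R^-\subset D_n$ and $P(R^-)=r$. The sets $R^-$, $D_{n+1}$ and $R^+$ each contain an initial segment of the ranked population and no other point of it. Call the lengths of these segments $j^-$, $j$ and $j^+$.

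1) *We have $j^-\le j\le j^+$, except with probability at most $2e^{-2L}$.*

   The set $R^-$ is admissible, so $|j-q|\le|j^--q|$. Hence
   $$j^-\le q\quad\Longrightarrow\quad j^-\le j\le2q-j^-.$$
   Without H4, $j^-=0$. Under H4, $j^-$ has mean $q-p\gamma\sqrt\eta$, and (2) gives
   $$\Pr(j^->q)\le e^{-p\gamma^2/2}=e^{-2L}.$$
   If $\eta+3\gamma\ge1$, then $j^+=p\ge j$. Otherwise, $(j^-+j^+)/2$ is a sum of $p$ independent $[0,1]$-valued variables. By (3), its mean $p(r+\eta+3\gamma)/2$ is at least $q+p\gamma/2$. So (2) gives
   $$\Pr(j^+<2q-j^-)\le e^{-p\gamma^2/2}=e^{-2L}.$$

2) *The set $W=(R^-\setminus D_{n+1})\cup(D_{n+1}\setminus R^+)$ satisfies $P(W)\le\theta$, except with probability at most $\beta$.*

   When $j^-\le j\le j^+$, the set $W$ contains no point of the population. Apply the lemma with $k=\lceil4L\rceil$. Since $L\ge\ln2$, we have $k\le16L/e=p\theta/e$. Since $\zeta<1$, we have $p>64L$, and so $p+k+1\le p^2$. Thus
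   $$\pi\le p^{2V}e^{-k}\le e^{-2L}.$$
   Together with point 1, the probability of failure is at most $3e^{-2L}=3\beta^2p^{-2V}\le\beta$.

3) *If $P(W)\le\theta$, then (4) and (5) hold for $n+1$.*

   First,
   $$P(D_{n+1})\le P(R^+)+\theta\le\eta+4\gamma=\eta+\zeta,$$
   which gives (4). Under H4, (3) gives $P(R^-\setminus D_{n+1})\le\epsilon'P(R^-)$, so
   $$\mu(D_{n+1}\cap R^-)\ge(1-\epsilon')\mu(R^-)>0.$$
   By H2, $Q_{\epsilon''}=Q_\eta(D_{n+1})\subset D_{n+1}$ for some $\epsilon''$. Comparing measures by (1) gives $\epsilon''=\eta\mu(D_{n+1})$, which is (5). ∎

**Remark on the population size.** Since $\beta\ge\delta/N$, we have $L\le V\ln p+\ln(N/\delta)$. For fixed $\eta$ and $\epsilon'$, conditions H3, H4 and $\alpha<1$ therefore all hold once
$$p\ge c\,\big(V\ln p+\ln(N/\delta)\big),$$
where $c$ depends only on $\eta$ and $\epsilon'$. At a fixed selection rate, H4 thus leaves the population-size recommendations of [1] unchanged.

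## IV. A COUNTEREXAMPLE FOR SMALL SELECTION RATES

The proof in [1] bounds the error of $D_{n+1}$ relative to the volume of $D_n$. It then applies H2, which needs a bound relative to a level set whose volume is only $\eta\mu(D_n)$. The following example shows that this factor $\eta$ cannot be ignored.

**Proposition:** Let $D=[0,1]$, $f(x)=x$, $\epsilon'\in(0,1)$, and let $v\ge0$ be an integer. There are a family $F$ with $V\le2v+2$ and a valid selection rule such that, for all $p>q\ge v+1$, H1 and H2 hold and
$$\Pr(Q_0\not\subset D_1)\ge\Pr\big(\mathrm{Binomial}(q-1,\epsilon')\le v\big).$$

**Proof:** Here $Q_\epsilon=[0,\epsilon]$. Let $F$ consist of $\emptyset$, the intervals $[0,b]$ with $0<b\le1$, and the sets
$$T\cup[a,b],\qquad T\subset(0,1],\quad\operatorname{Card}T\le v,\quad 0<\epsilon'b<a\le b\le1.$$
Every member is a union of at most $v+1$ intervals, so $V\le2v+2$. Hypothesis H1 is clear. For H2, note that $Q_\eta([0,b])=Q_{\eta b}$. The other members never satisfy the premise of H2, because
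$$\mu([a,b]\cap[0,\epsilon])\le(1-a/b)\,\epsilon<(1-\epsilon')\,\epsilon.$$

Let $x_{(1)}<\dots<x_{(p)}$ be the first population, and put
$$A=\{x_{(1)},\dots,x_{(v)}\}\cup[x_{(v+1)},x_{(q)}].$$
This set contains exactly the $q$ best points, and almost surely it misses the optimum $0$. Let the rule select $A$ whenever $x_{(v+1)}>\epsilon'x_{(q)}$, in which case $A\in F$. Given $x_{(q)}$, the $q-1$ better points are distributed as an independent uniform sample of $[0,x_{(q)}]$. The condition says that at most $v$ of them fall in $[0,\epsilon'x_{(q)}]$. ∎

The lower bound does not depend on $p$, whereas H3 holds for all large $p$, whatever the constant $K$. For instance, with $v=0$, $q=2$ and $\epsilon'=1/10$, the optimum is lost at the first iteration with probability at least $9/10$. Hence H1–H3 alone do not imply (ii). Since $A$ contains exactly $q$ points, this is so under either reading of the constraint.

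For $\epsilon'\le1/2$, the example also explains the form of H4.

- If $v+1\le q\le(v+1)/(2\epsilon')$, Markov's inequality shows that the optimum is lost with probability at least $1/2$.
- If $v=0$, it is lost with probability at least $(1-\epsilon')^{q-1}\ge e^{-2q\epsilon'}$.

A sufficient lower bound on $q\epsilon'$ must therefore grow at least linearly in $V$ and in $\ln(1/\delta)$. For $N=1$, condition H4 reads $q\epsilon'\ge32(V\ln p+\ln(1/\delta))$, which matches this up to constants and the factor $\ln p$.

## V. CONCLUSION

The analysis of EDAL does not require uniform convergence of frequencies over $F$. Because selection respects the ranking, it is enough to control two fixed level sets and one region that the population has missed. This gives:

- the volume bound of [1] under its original assumptions H1–H3, with $K=8$;
- the preservation of the optima under H1–H4, where H4 is automatic for $\eta\ge\zeta/2$;
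- an example showing that H4 cannot simply be dropped.

As its authors point out, H2 is restrictive, and we have not weakened it. It enters the proof once, in point 3, to ensure that a level set remains available as a competitor at the next iteration.
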